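# The Price of Oblivious Routing in Datacenter Networks with Routing-Incapable Hosts

Claude

*Autonomous unpublished manuscript*

***Abstract*—A recent design process for datacenter networks computes optimal oblivious routing for hose traffic while allowing routing-incapable nodes, which send and receive traffic but never forward it. Without such nodes, oblivious routing is known to be within a factor of two of dynamic routing in worst-case congestion. This paper determines what becomes of that guarantee with them. We consider $k$ hosts, symmetric link capacities, splittable flows, and at most $d$ links per routing-incapable host. The factor of two survives for $d=1$. For $d=2$, the largest possible gap is $\Theta(\log k)$. For every fixed $d\ge3$, it is $k^{(d-2)/(2d-3)}$ up to polylogarithmic factors, so a third link raises it from logarithmic to about $k^{1/3}$. These exponents stay below $1/2$, yet with no bound on $d$ the largest gap is $k^{1-o(1)}$. The upper bounds hold for arbitrary host capacities, and the lower bounds need only equal ones.**

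## I. Introduction

Oblivious routing fixes the routes of every source–destination pair before the traffic is known. Dynamic routing recomputes them for each traffic matrix. Under hose traffic, where only the total rate sent and received by each host is bounded, there is a classical reason to prefer the former. Valiant load balancing [2] relays traffic through a random host, and its worst-case congestion is at most twice that of the best dynamic routing [3].

Chitavisutthivong, So-In, and Supittayapornpong [1] compute optimal oblivious routing for hose traffic in a model with *routing-incapable* nodes. Such a node may have several links, but it carries only its own traffic. A server attached to two top-of-rack switches is a typical example. It cannot serve as a relay, so the classical argument no longer applies. The routing computed in [1] is still the best oblivious one, but this leaves a question: *How far can optimal oblivious routing fall behind dynamic routing when hosts do not forward?*

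Earlier bounds do not settle this. The $O(\log n)$ competitive ratio of Räcke [4] for $n$-node undirected networks requires every node to forward. Directed and node-capacitated networks have polynomial lower bounds [5]–[7], and the static–dynamic gap of directed networks is $O(n)$ for every traffic polytope [8]. Those lower bounds concern the competitive ratio, which ranges over all routable traffic rather than hose traffic. The difference matters. The $\Omega(\sqrt n)$ example in [5] needs only two links per source, whereas we show that two links give a logarithmic gap under hose traffic. The closest work is by Goyal, Olver, and Shepherd [9], who prove an $\Omega(\log n)$ gap for hose traffic with separate senders and receivers. We know of no earlier polynomial gap for hose traffic, and of no bound that addresses a second question: *How does the loss depend on the number of links per host?*

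This paper answers both questions, as shown in Table I.

**Table I. Largest gap between oblivious and dynamic routing with $k$ hosts, where $\theta_d=\frac{d-2}{2d-3}$**

| Links per routing-incapable host | Lower bound | Upper bound |
|---|---|---|
| $1$ | – | $2$ (as in [2], [3]) |
| at most $2$ | $\Omega(\log k)$ | $O(\log k)$ |
| at most $d$, for fixed $d\ge3$ | $\Omega((k/\log k)^{\theta_d})$ | $O(k^{\theta_d}\log^2k)$ |
| unrestricted | $k\,e^{-O((\log k)^{3/4})}$ | $k-1$ |

We make three contributions.

- We prove that dual-homed hosts lose at most a logarithmic factor, for all topologies and capacities. An adaptation of the example in [9] shows that this is tight.
- We determine the exponent of the gap for every fixed $d\ge 3$. It equals $1/3, 2/5, 3/7,\dots$ for $d=3,4,5,\dots$
- We construct networks with a nearly linear gap. They also show that the $O(n)$ bound in [8] is tight up to $n^{o(1)}$ for hose traffic with separate senders and receivers.

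Section II gives the model, and Section III reduces the upper bounds to a problem on trees. Sections IV and V solve that problem for two links and for more links. Section VI constructs the worst-case topologies, and Section VII concludes.

## II. System Model

We use the model of [1] and add dynamic routing as a benchmark.

### A. Network model

Each node is routing-capable or routing-incapable. Links are bi-directional, with capacities $C_{ij}=C_{ji}>0$. Each node $u$ has a capacity $H_u\ge0$ and is a *host* if $H_u>0$. The host set $\mathcal H$ has size $k\ge2$. We call $H(A)=\sum_{u\in A}H_u$ the *weight* of $A\subseteq\mathcal H$. A network is *$d$-homed* if every routing-incapable host has at most $d$ neighbors.

### B. Traffic and routing model

A commodity is an ordered pair of distinct hosts. The hose set $\mathcal T$ consists of the nonnegative matrices $t=[t^{uv}]$ with
$$\sum_v t^{uv}\le H_u\quad\text{and}\quad \sum_v t^{vu}\le H_u\qquad\text{for all }u\in\mathcal H.$$

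A simple path is *admissible* if its interior nodes are routing-capable. We assume that every commodity has such a path. A routing $f$ splits each commodity over admissible paths, and $f^{uv}_{ij}$ is the share of commodity $(u,v)$ on link $(i,j)$. Up to useless circulations, these are the shares allowed in [1].

### C. Gap formulation

Let $\mathrm{cong}(f,t)=\max_{(i,j)}\sum_{u,v}t^{uv}f^{uv}_{ij}/C_{ij}$, and define
$$\mathrm{OBL}=\min_f\max_{t\in\mathcal T}\mathrm{cong}(f,t),\qquad \mathrm{DYN}=\max_{t\in\mathcal T}\min_f\mathrm{cong}(f,t).$$
The linear programs in [1] compute OBL. The *gap* of a network is $\mathrm{OBL}/\mathrm{DYN}$. Let $G_d(k)$ be the supremum of the gap over $d$-homed networks with at most $k$ hosts. Let $G_\infty(k)$ be the supremum with no bound on $d$.

The next lemma records two baselines. Its second part is Valiant's argument.

**Lemma 1.** *$G_\infty(k)\le k-1$ and $G_1(k)\le2$.*

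*Proof:* The matrix with entries $\min(H_u,H_v)/(k-1)$ lies in $\mathcal T$, and $k-1$ times this matrix dominates every member of $\mathcal T$. Using its optimal routing for all traffic gives the first bound.

For the second, take an optimal routing of the matrix $[H_uH_v/H(\mathcal H)]\in\mathcal T$. Send each commodity through relay $w$ with probability $H_w/H(\mathcal H)$, using that routing in both phases. The demands of each phase are dominated by this matrix. Shortcut each resulting walk to a simple path. A node with one neighbor cannot be interior to a simple path, so the path is admissible. ■

## III. Reduction to Trees

This section separates the choice of a host's link from the routing inside the network. The latter is handled by Räcke's tree method [4].

### A. Tree instances and reservations

We write $T[p,q]$ for the path between vertices $p$ and $q$ of a tree $T$, and $c(F)$ for the total capacity of an edge set $F$.

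**Definition 1.** *A tree instance consists of a tree $T$ with edge capacities $c_e\ge0$ and, for each host $u$, a nonempty set $\Pi_u$ of at most $d$ vertices, called its ports. We require that every $t\in\mathcal T$ can be routed with total traffic at most $c_e$ on each edge $e$, where commodity $(u,v)$ is split over the paths $T[p,q]$ with $p\in\Pi_u$ and $q\in\Pi_v$.*

**Lemma 2.** *Let $A,B\subseteq\mathcal H$ be nonempty. Draw $u\in A$ and $v\in B$ independently, in proportion to their weights. One can then draw ports $p\in\Pi_u$ and $q\in\Pi_v$ so that, for every edge set $F$,*
$$\Pr\big[T[p,q]\text{ meets }F\big]\le \frac{c(F)}{\min(H(A),H(B))}.$$

*Proof:* Let $\tau=\min(H(A),H(B))$. The demands $\tau H_uH_v/(H(A)H(B))$, for distinct $u\in A$ and $v\in B$, form a matrix in $\mathcal T$. Draw $(p,q)$ according to its routing, and take $p=q$ if $u=v$. ■

**Definition 2.** *A reservation assigns an edge set $R_u$ to each host $u$. It has load at most $\lambda$ if $\sum_{u:\,e\in R_u}H_u\le\lambda c_e$ for every edge $e$. It serves hosts $u$ and $v$ if $T[p,q]\subseteq R_u\cup R_v$ for some $p\in\Pi_u$ and $q\in\Pi_v$.*

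Reservations are an integral analogue of the dual variables $\beta,\gamma$ in [1]. The load of a union of reservations is at most the sum of their loads.

### B. From reservations to oblivious routing

We use a result of Englert et al. [10, Theorem 3.5 and the proof of Theorem 3.4]. For every connected undirected capacitated graph with $\kappa\ge2$ terminals, there is a random capacitated tree on the terminals, with a graph path joining the ends of each tree edge, such that:

1. every feasible multicommodity flow between terminals is feasible in every tree of the distribution;
2. if each tree edge sends its capacity along its path, the expected traffic on each graph edge is $O(\log\kappa)$ times its capacity.

**Theorem 1.** *Fix $d$ and the capacities of $k$ hosts. Suppose every tree instance has a reservation of load at most $\lambda$ that serves all pairs. Then every $d$-homed network with these hosts has gap $O(\lambda\log(dk))$.*

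*Proof:* Scale the link capacities so that $\mathrm{DYN}=1$, and delete the routing-incapable nodes that are not hosts. Split each routing-incapable host into one leaf per incident link, and call these leaves its ports. A routing-capable host is its own port. Regard each link as an undirected edge of capacity $2C_{ij}$. Every $t\in\mathcal T$ is routable between ports in this graph.

Apply the cited result to each component, with the ports as terminals, and join the trees by edges of capacity zero. By property 1, every outcome is a tree instance. Route each commodity on a path that serves it. Edges of capacity zero are never reserved, so they are never used.

All traffic on a tree edge $e$ starts or ends at a host that reserved $e$. It is therefore at most $2\lambda c_e$ under every $t\in\mathcal T$. Map the tree paths to walks in the graph, shortcut them to simple paths, and average over the trees. The paths are admissible because leaves cannot be interior. Property 2 bounds the congestion by $O(\lambda\log(dk))$. ■

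### C. Climbing

Both upper bounds use a standard bottom-up clustering. Root $T$ arbitrarily, and add a virtual edge of capacity zero above the root. Place tokens of positive weight on some vertices.

A *climb with threshold $a$* processes the edges from the bottom up. The tokens gathered at the lower end of $e$ all cross $e$ if their total weight is at most $ac_e$. Otherwise they all *halt at $e$* and move no further. Every token eventually halts. The weight crossing $e$ is at most $ac_e$, and the weight halting at $e$ is either zero or more than $ac_e$.

## IV. Dual-Homed Hosts

This section shows that tree instances with $d=2$ need only constant load. We spend one port of each host on reaching one of a few hubs and let the other port climb. We then repair the remaining pairs at all capacity scales.

### A. Hubs and spare ports

**Lemma 3.** *There is a set $Q$ of at most eight vertices such that each host can reserve a path from one of its ports to $Q$, with load at most $32$.*

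*Proof:* Let $W=H(\mathcal H)$. Put mass $H_u$ on each port of each host $u$, for a total of at most $2W$. Repeatedly take a lowest vertex whose remaining subtree has mass above $W/4$, add it to $Q$, and delete that subtree. Then $|Q|\le8$, and each component of $T-Q$ has mass at most $W/4$.

Apply Lemma 2 with $A=B=\mathcal H$ and condition on $u$. The path avoids $Q$ only if $v$ has a port in a component containing a port of $u$. This has probability at most $1/2$. Hence, for some $p(u)\in\Pi_u$ and $h(u)\in Q$, the path starts at $p(u)$ and visits $h(u)$ with conditional probability at least $1/32$.

Let $u$ reserve $T[p(u),h(u)]$. Lemma 2 gives $\sum_{u:\,e\in R_u}H_u/(32W)\le c_e/W$. ■

We call $h(u)$ the *hub* of $u$ and $T[p(u),h(u)]$ its *home path*. The *spare port* of $u$ is its other port, or $p(u)$ if it has only one. Hosts with the same hub form a *class*.

For each class separately, run a climb with threshold $512$, with a token of weight $H_u$ at each spare port. Each host reserves its home path and the edges crossed by its token. This *base reservation* has load at most $32+8\cdot512$.

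### B. Unserved pairs at one scale

Fix $r>0$, and call an edge *light* if $c_e<r$. A pair of hosts is *$r$-served* if some path between their ports has all its light edges in their base reservations.

For a hub $h$, let $s(h)$ be the first light edge above $h$. For a host $u$, let $s(u)$ be the first light edge at or above the edge where its token halted. Both exist because the virtual edge is light. Host $u$ can reach the lower ends of $s(u)$ and $s(h(u))$ from its ports without using a light edge that it has not reserved. Therefore,
$$\{s(u),s(h(u))\}\cap\{s(v),s(h(v))\}\ne\emptyset\ \Longrightarrow\ u,v\text{ are }r\text{-served}.\tag{1}$$

For a class $A$, let $A_e=\{u\in A:s(u)=e\}$ and $A_E=\bigcup_{e\in E}A_e$. We have
$$A_e\neq\emptyset\ \Longrightarrow\ H(A_e)>512\,c_e.\tag{2}$$
Indeed, the token of a member of $A_e$ halted at an edge $e'$ that either equals $e$ or is not light. Thus $c_{e'}\ge c_e$, and all hosts of $A$ whose tokens halted at $e'$ belong to $A_e$.

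Put $L=8192\,r$.

**Lemma 4.** *Let classes $A,B$ have hubs $g,h$ with $s(g)\ne s(h)$. There are no disjoint sets $E_1,E_2$ of light edges with $s(h)\notin E_1$, $s(g)\notin E_2$, $H(A_{E_1})\ge L$, and $H(B_{E_2})\ge L$.*

*Proof:* Suppose such sets exist, and take them inclusion-minimal. Removing one edge from either set brings its weight below $L$, so (2) gives $c(E_i)\le L/512+r=17r$. Hence $F=E_1\cup E_2\cup\{s(g),s(h)\}$ has $c(F)\le36r$.

Apply Lemma 2 to $A_{E_1}$ and $B_{E_2}$, and consider three events.

- The path $T[p,q]$ meets $F$. This has probability at most $36r/L$.
- The home path of $u$ or of $v$ meets $F$. By Lemma 3, this has probability at most $2\cdot32\cdot36\,r/L$.
- The token of $u$ crossed $s(v)$ or $s(h)$, or the token of $v$ crossed $s(u)$ or $s(g)$. Since $u$ and $v$ are independent and these edges are light, this has probability at most $4\cdot512\,r/L$.

The bounds sum to $4388/8192<1$. Fix an outcome in which none of the events occurs.

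If $p$ is the spare port of $u$, set $(p',e)=(p,s(u))$. Otherwise set $(p',e)=(g,s(g))$. Define $(q',e')$ in the same way for $v$. The assumptions give $e\neq e'$, and both edges lie in $F$. Since the first two events fail, $T[p',q']$ avoids $F$. Thus both $p'$ and $q'$ lie below both $e$ and $e'$.

By symmetry, assume $e'$ is below $e$. Then $e'$ is a light edge on the way from $p'$ up to $e$. If $(p',e)=(g,s(g))$, this contradicts the definition of $s(g)$. Otherwise the token of $u$ crossed $e'$, which is the third event. ■

**Lemma 5.** *There is a host set $X_r$ of weight at most $84L$ that meets every pair that is not $r$-served.*

*Proof:* Pairs within a class are $r$-served by (1). There are at most $28$ pairs of distinct classes, so it suffices to find a set of weight at most $3L$ for each. Let $A,B$ have hubs $g,h$. By (1), we may assume $s(g)\ne s(h)$ and discard the hosts in $A_{s(h)}$ and $B_{s(g)}$.

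Let $\mu(E)$ and $\nu(E)$ be the remaining weights of $A_E$ and $B_E$. By Lemma 4, no two disjoint sets have $\mu(E_1)\ge L$ and $\nu(E_2)\ge L$. If either class has remaining weight below $3L$, take its remaining hosts. Assume otherwise.

If $\mu(\{e\})<L$ for every $e$, the light edges can be split into two sets with $\mu\ge L$ each. One of them has $\nu\ge L$, a contradiction. So $\mu(\{e\})\ge L$ for some $e$. The other edges then have total $\nu$-weight below $L$. Hence $\nu(\{e\})\ge L$, and the other edges also have total $\mu$-weight below $L$.

Take the remaining hosts $u$ of both classes with $s(u)\ne e$. They weigh less than $2L$, and they suffice by (1). ■

### C. Combining the scales

**Theorem 2.** $G_2(k)=O(\log k)$.

*Proof:* Start with the base reservation. For every $r=2^i$ with $i\in\mathbb Z$, let the hosts in $X_r$ also reserve all edges of capacity at least $r/2$. Since $H(X_r)=O(r)$, the weight added on edge $e$ is at most $\sum_{r\le2c_e}H(X_r)=O(c_e)$.

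Fix a pair of hosts. It is $r$-served for all small $r$, because $X_r$ is then empty. If it is $r$-served for every $r$, the base reservation serves it.

Otherwise, take the smallest $r=2^i$ for which it is not $r$-served. One of the two hosts lies in $X_r$ and has reserved every edge of capacity at least $r/2$. The pair is $(r/2)$-served, so it is now served. Theorem 1 applies with $\lambda=O(1)$. ■

In particular, on any dual-homed network, the routing computed in [1] is within $O(\log k)$ of dynamic routing in worst-case congestion.

## V. Multi-Homed Hosts

This section treats a fixed $d\ge3$. We maintain a host set $U$ that meets every unserved pair, and we reduce its weight in stages. Set
$$\varepsilon=(2d)^{-d},\quad a=\frac{16d}{\varepsilon},\quad \delta=\frac{\varepsilon}{16(1+a)},\quad M=\frac{2d^2}{\delta},\quad \alpha=Kk^{\theta_d},$$
where $K\ge M$ is a large constant depending only on $d$. Note that $\alpha\ge M\ge a$.

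For one stage, fix a nonempty $U\subseteq\mathcal H$, and let $W=H(U)$ and $D=\varepsilon W/4$. An edge set *separates* a host set $Y$ from a vertex set $Q$ if it meets every path from a port of a host in $Y$ to $Q$.

### A. Hubs of a stage

The next proof chooses a maximal popular set of labels, a device familiar from the sunflower problem [11].

**Lemma 6.** *There are a set $X\subseteq U$ with $H(X)\ge\varepsilon W$ and a set $Q$ of between $1$ and $d$ vertices with the following properties.*

1. *Each $x\in X$ can reserve, for every $h\in Q$, a path from one of its ports to $h$, with total load at most $a$.*
2. *Every host set separated from $Q$ by edges of total capacity at most $\delta W$ has weight at most $D$.*

*Proof:* Run a climb with threshold $a$, with a token of weight $H_u$ at every port of every $u\in U$. Let $F_0$ consist of the virtual edge and the edges where tokens halt. Then $c(F_0)\le dW/a$.

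Label each vertex by the first edge of $F_0$ above it. A token halts at the label of its starting vertex. Two vertices joined by a path that avoids $F_0$ have the same label. For every host $u$, let $I_u$ be the set of labels of its ports.

Choose an inclusion-maximal label set $I$ for which $X=\{u\in U:I\subseteq I_u\}$ has weight at least $(2d)^{-|I|}W$. The empty set qualifies, so $I$ exists. We have $|I|\le d$ and $H(X)\ge\varepsilon W$. By maximality, each label outside $I$ occurs in less than a $1/(2d)$ fraction of $X$ by weight.

Let $Q$ be the set of lower ends of the edges in $I$. Each $x\in X$ reserves the edges crossed by its tokens, which proves property 1.

Suppose $F$ separates a nonempty set $Y$ from $Q$ and $c(F)\le\delta W$. Let $\tau=\min(H(X),H(Y))$, and apply Lemma 2 to draw $x\in X$, $y\in Y$, and ports $p,q$. Consider three events.

- The path $T[p,q]$ meets $F_0\cup F$. This has probability at most $(c(F_0)+c(F))/\tau$.
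- The hosts $x$ and $y$ share a label outside $I$. This has probability at most $1/2$.
- Host $x$ reserved an edge of $F$. This has probability at most $a\,c(F)/\tau$.

If none occurs, then $p$ and $q$ have the same label, and it lies in $I$. The walk from $q$ to $p$ and then up to $Q$ avoids $F$, which is impossible. So the three bounds sum to at least one, and
$$\tau\le2c(F_0)+2(1+a)c(F)\le D.$$
Since $H(X)>D$, property 2 follows. Finally, $Q\neq\emptyset$, since otherwise property 2 would apply to $X$ with $F=\emptyset$. ■

### B. Reaching the hubs

Let $r=W/\alpha$, and again call an edge light if $c_e<r$. The next lemma is the source of the exponent $\theta_d$. Hosts that cannot reach $Q$ must still reach each other, and this uses up one of their $d$ ports.

**Lemma 7.** *There is a set $Y$ with $H(Y)\le D$ such that each host outside $Y$ can reserve the light edges of a path from one of its ports to $Q$, with load at most $d^2\alpha$.*

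*Proof:* Form a flow network with an arc of capacity $H_u$ from a source to each host $u$. Add arcs of infinite capacity from each host to its ports and from $Q$ to a sink. Give each light edge capacity $\alpha c_e$, and give the other tree edges infinite capacity.

Take a minimum cut. Let $Y$ be the hosts on its source side and $F$ its tree edges. Then $F$ consists of light edges and separates $Y$ from $Q$. Comparison with the cut around the source gives
$$\alpha\,c(F)\le H(Y).\tag{3}$$
A maximum flow sends $H_u$ from each $u\notin Y$ along at most $d^2$ port-to-hub paths. Choosing the path with the most flow for each host gives load at most $d^2\alpha$.

Suppose that $H(Y)>D$, and put $y=H(Y)/W$. Lemma 6 gives $c(F)>\delta W$, so $y>\alpha\delta\ge1$ by (3).

For each component $Z$ of $T-F$ that contains a port of $Y$, let $F_Z$ be the set of edges through which paths from $Z$ to $Q$ leave $Z$. There is one such edge per vertex of $Q$, and these edges meet every path from $Z$ to $Q$. Hence
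$$c(F_Z)\le dr\le\frac{\delta W}{2d},\qquad \sum_Zc(F_Z)\le2c(F).\tag{4}$$

We first bound $y$ from above. Suppose the hosts of $Y$ with $H_u>Mr$ weigh more than $D$. A minimal subset of them with weight above $D$ has at most $D/(Mr)+1$ members. By (4), it is separated from $Q$ by capacity at most
$$d^2r\Big(\frac{D}{Mr}+1\Big)\le\frac{d^2W}{M}+\frac{d^2W}{\alpha}\le\delta W,$$
contradicting Lemma 6. Thus $H(Y)\le D+kMr$. Since $y\ge1$ and $D\le W/4$, we obtain
$$y\le2kM/\alpha.\tag{5}$$

We next bound $y$ from below. Apply Lemma 2 with $A=B=Y$. By (3), the path avoids $F$ with probability at least $1/2$. So some host of $Y$ shares a component of $T-F$ with at least half of $Y$ by weight. That host has at most $d$ ports, so one component $Z_0$ contains ports of a set $Y_0\subseteq Y$ with $H(Y_0)\ge H(Y)/(2d)$.

Pack the components $Z$ greedily into $m$ groups, each with $\sum c(F_Z)\le\delta W/d$. By (4), every group but the last has sum above $\delta W/(2d)$. Using $c(F)>\delta W$ and (3),
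$$m\le1+\frac{4d\,c(F)}{\delta W}\le\frac{5dy}{\delta\alpha}.$$

Each host of $Y_0$ has all its ports in $Z_0$ and some $d-1$ groups. The hosts corresponding to one $(d-1)$-tuple of groups are separated from $Q$ by capacity at most $\delta W$. They therefore weigh at most $D\le W$. Summing over tuples gives
$$y\le2d\,m^{d-1}\le2d\Big(\frac{5dy}{\delta\alpha}\Big)^{d-1}.$$

Thus $\alpha^{d-1}\le K_1y^{d-2}$, and (5) gives $\alpha^{2d-3}\le K_2k^{d-2}$. The constants $K_1,K_2$ depend only on $d$ and not on $K$. Choosing $K^{2d-3}>K_2$ yields a contradiction. ■

### C. Combining the stages

**Theorem 3.** *For every fixed $d\ge3$, $G_d(k)=O(k^{\theta_d}\log^2k)$.*

*Proof:* Start with $U=\mathcal H$. In each stage, obtain $X,Q,Y$ from Lemmas 6 and 7. Let
$$B=Y\cup\{u\in\mathcal H:H_u\le D/k\},$$
so that $H(B)\le\varepsilon W/2$. Every host outside $B$ makes its reservation from Lemma 7. Every host in $X\setminus B$ also reserves the light edges of its paths from Lemma 6, together with all edges that are not light.

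These reservations serve every pair with one host in $X\setminus B$ and the other outside $B$. Replace $U$ by $(U\setminus X)\cup B$. The new set still meets every unserved pair, and its weight is at most $(1-\varepsilon/2)W$. Hence $U$ eventually becomes empty.

Fix an edge $e$. The stages in which $e$ is not light have $W\le\alpha c_e$. By geometric decay, they reserve total weight at most $2\alpha c_e/\varepsilon$ on $e$.

A stage in which $e$ is light reserves weight at most $(a+d^2\alpha)c_e\le2d^2\alpha c_e$ on it. Every reserving host weighs more than $\varepsilon W/(4k)$. So such a stage reserves $e$ only if
$$\alpha c_e<W<8d^2k\,\alpha c_e/\varepsilon,$$
which holds in $O(\log k)$ stages. The total load is $O(\alpha\log k)$, and Theorem 1 completes the proof. ■

The constant in Theorem 3 grows quickly with $d$. Equal host capacities allow a bound with polynomial dependence.

**Proposition 1.** *For every $d$, a $d$-homed network whose $k$ hosts have equal capacities has gap $O(d^{3/2}\sqrt k\log(dk))$.*

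*Proof:* Scale so that $H_u=1$. Climb from all ports with threshold $b=d^{3/2}\sqrt k$, and let each host reserve the edges that its tokens cross. The halting edges have total capacity at most $dk/b$. Every path between the ports of an unserved pair meets one of them.

A matching of unserved pairs, with unit demands, lies in $\mathcal T$. So a maximal such matching has at most $dk/b$ pairs. Let its hosts reserve all edges of capacity at least $1/d^2$. Every pair has a path of such edges, because a unit demand is routable on at most $d^2$ paths. All pairs are now served, with load at most $b+2d^3k/b=3b$. Apply Theorem 1. ■

## VI. Worst-Case Topologies

This section proves the lower bounds. All hosts are routing-incapable with $H_u=1$, and all other nodes are routing-capable switches. Links have unit capacity unless stated otherwise.

### A. Common setting for bounded $d$

The first two topologies have $n$ *compute hosts* linked to a switch $z$, and $b$ *storage hosts* linked only to a switch $s$. Traffic within either group passes through its own switch, and $z$ has no other links. Each compute host has at most $d-1$ further links into a fabric that leads to $s$.

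Under any routing, a link at a host carries at most one unit in each direction. The fabric must carry at most one unit from each compute host to $s$, and at most $b$ units in total. The same holds in the reverse direction.

For an optimal oblivious routing, let $g^u$ be the average of the flows from compute host $u$ to the $b$ storage hosts. For a set $A$ of at most $b$ compute hosts, sending $1/b$ from each member to each storage host is hose traffic. Therefore every directed link $e$ satisfies
$$\sum_{u\in A}g^u_e\le\mathrm{OBL}\cdot C_e.\tag{6}$$

### B. Two links per host

The fabric and the argument here are adapted from [9]. The switch $z$ turns their single-sink example into an instance with traffic between all hosts.

**Theorem 4.** $G_2(k)=\Omega(\log k)$.

*Proof:* Take an $n$-vertex graph of constant degree $\Delta$ in which every set $S$ of at most $n/2$ vertices has at least $|S|$ outgoing edges. Such expanders exist for all large even $n$. Make its vertices switches, and attach one compute host to each. Let $b=\lfloor\sqrt n\rfloor$, and link each vertex to $s$ with capacity $b/n$.

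The capacity leaving a vertex set $S$ is at least $|S|$ if $|S|\le n/2$, and at least $b/2$ otherwise. By the max-flow min-cut theorem, the traffic toward $s$ is routable with congestion $2$. The same holds for the reverse traffic, so $\mathrm{DYN}\le4$.

Let $\ell=\lfloor\frac14\log_\Delta n\rfloor$. The *ball* of a compute host consists of the expander vertices at distance less than $\ell$ from its vertex. It has at most $n^{1/4}$ members. By (6), the part of $g^u$ that enters $s$ from the ball of $u$ is at most $\mathrm{OBL}\cdot n^{-1/4}$.

If $\mathrm{OBL}\ge n^{1/4}/2$, we are done. Otherwise, at least half of each $g^u$ leaves the ball within the expander. That part crosses at least $\ell$ directed expander links whose tails lie in the ball. Each of the $\Delta n$ directed links has its tail in at most $b$ balls. Summing (6) over these links gives $n\ell/2\le\Delta n\cdot\mathrm{OBL}$, so $\mathrm{OBL}=\Omega(\log n)$. ■

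### C. Three or more links per host

**Theorem 5.** *For every fixed $d\ge3$, $G_d(k)=\Omega((k/\log k)^{\theta_d})$.*

*Proof:* Put $j=d-1$. For an integer $x\ge2$, let
$$m=\lceil2\mathrm e\,x^{j/(j-1)}\rceil,\quad w=\lceil\log_2m\rceil+2,\quad b=xw,\quad n=mb.$$
The fabric consists of $m$ access switches, each linked to $s$ by an *uplink*. Each compute host draws $j$ access switches independently and uniformly, and is linked to those drawn.

We want every set of at most $b$ compute hosts to be assignable to adjacent access switches, with at most $w$ hosts per switch. By Hall's theorem, this fails only if some $\sigma<x$ switches contain all the draws of $w\sigma$ hosts. The probability of failure is at most
$$\sum_{1\le\sigma<x}m^\sigma\Big(\frac{\mathrm e n}{w\sigma}\Big)^{w\sigma}\Big(\frac\sigma m\Big)^{jw\sigma}\le\sum_{\sigma\ge1}\Big[m\Big(\frac{\mathrm e\,x^j}{m^{j-1}}\Big)^w\Big]^\sigma\le\sum_{\sigma\ge1}4^{-\sigma}<1.$$

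Fix a successful outcome. Every vector in $[0,1]^n$ with sum at most $b$ is a convex combination of indicators of sets of size at most $b$. Traffic to and from storage uses opposite directions of the uplinks. Hence $\mathrm{DYN}\le w$.

Each $g^u$ puts at least $1/j$ on some uplink. Since $n=mb$, one uplink receives that much from at least $b$ hosts. By (6), $\mathrm{OBL}\ge b/j$, so the gap is at least $x/j$.

The number of hosts is $(m+1)b=O(x^{1/\theta_d}\log x)$. Taking the largest $x$ that gives at most $k$ hosts proves the theorem. ■

Together with Proposition 1, this determines the largest gap for equal host capacities whenever $d\to\infty$ and $d=k^{o(1)}$. It is $k^{1/2+o(1)}$.

### D. Unrestricted hosts

To pass $\sqrt k$, each bottleneck must be usable by the pairs of a large matching, but by no other pair that needs a bottleneck. Induced matchings provide this.

Behrend [12] gives a set $\Lambda\subseteq\{1,\dots,\lfloor n/3\rfloor\}$ with no nontrivial three-term progression and $|\Lambda|=\rho n$, where $\rho=\exp(-O(\sqrt{\log n}))$. Following Ruzsa and Szemerédi [13], take two copies of $\mathbb Z_n$. Join $x$ on the left to $y$ on the right when $y-x\in\Lambda$, and give this edge the color $2x-y$.

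Color $c$ is the matching $\{(c+\xi,c+2\xi):\xi\in\Lambda\}$. This matching is induced, since an edge $(c+\xi,c+2\xi')$ requires $2\xi'-\xi\in\Lambda$, and hence $\xi=\xi'$.

**Theorem 6.** $G_\infty(k)\ge k\exp(-O((\log k)^{3/4}))$.

*Proof:* Take $n=\lfloor k/2\rfloor$ left hosts and $n$ right hosts, with $n$ large. Let $J=\lceil(\log n)^{1/4}\rceil$. Place $J$ copies of the colored graph on these hosts, using independent uniform bijections on both sides of every copy. Call a left–right pair *hard* if it is an edge in all $J$ copies, and let $\mathcal K$ be the set of hard pairs.

For each copy and color, create two switches joined by a *bottleneck* link. Link the first switch to the left hosts incident with that color in that copy. Link the second to the corresponding right hosts. Finally, join every two hosts that do not form a hard pair by a direct link.

An admissible path for a hard pair crosses exactly one bottleneck. Because the colors are induced matchings, the pair can use precisely the $J$ bottlenecks of its own colors. Thus the hard pairs that can use a given bottleneck form a matching, and unit demands on a matching lie in $\mathcal T$. In any oblivious routing, the left-to-right shares of hard pairs sum to $|\mathcal K|$ over the $Jn$ bottlenecks. Hence
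$$\mathrm{OBL}\ge|\mathcal K|/(Jn).\tag{7}$$

Let $w=\lceil\mathrm e^2n^{8/J}\rceil$. We show that, with high probability, every matching of hard pairs can be assigned to usable bottlenecks with at most $w$ pairs each. By Hall's theorem, failure requires a set of $\sigma\ge1$ bottlenecks and a matching of $\mu=w\sigma\le n$ hard pairs whose bottlenecks all lie in that set.

There are at most $(Jn)^\sigma n^{2\mu}\le n^{4\mu}$ choices of the set and of a left–right matching of size $\mu$. In one copy, at most $\sigma n$ edges have a color belonging to the set. A fixed matching lands within those edges with probability at most
$$\frac{(\sigma n)^\mu}{[n(n-1)\cdots(n-\mu+1)]^2}\le\Big(\frac{\mathrm e^2\sigma}{n}\Big)^\mu\le\Big(\frac{\mathrm e^2}{w}\Big)^\mu.$$
The copies are independent, so this happens in all of them with probability at most $n^{-8\mu}$. Summing over $\sigma$, failure has probability at most $2n^{-4}$.

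We also have $\mathbb E|\mathcal K|=\rho^Jn^2$ and $|\mathcal K|\le n^2$. Thus $|\mathcal K|\ge\rho^Jn^2/2$ with probability at least $\rho^J/2$, which exceeds $2n^{-4}$. Fix an outcome with this many hard pairs and no failure.

The left-to-right hose traffic on hard pairs is doubly substochastic, so it is a convex combination of matchings of hard pairs. It is therefore routable with congestion $w$. The reverse traffic uses the reverse links, and all other pairs use their direct links. Hence $\mathrm{DYN}\le w$. By (7), the gap is at least
$$\frac{\rho^Jn}{2Jw}=n\exp\big(-O((\log n)^{3/4})\big).\qquad■$$

This network has $N=k^{1+o(1)}$ nodes. Delete the links between hosts on the same side, and direct all other links from left to right. The result is a directed network in which left hosts send and right hosts receive. The same proof gives it a gap of $N^{1-o(1)}$, nearly matching the $O(N)$ bound in [8].

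## VII. Conclusion

This paper measures what optimal oblivious routing loses to dynamic routing under hose traffic when hosts do not forward. The worst-case loss is at most two with one link per host and logarithmic with two. It is $k^{(d-2)/(2d-3)}$, up to polylogarithmic factors, for fixed $d\ge3$, and nearly linear without a bound on $d$. The loss disappears if hosts may relay, since Lemma 1 then restores the factor of two on every topology.

These are worst-case results, and the topologies in Section VI are not deployed designs. The exact logarithmic factors for $d\ge3$ remain open, as does the transition from $\sqrt k$ to $k^{1-o(1)}$ when $d$ grows polynomially with $k$.

## References

[1] K. Chitavisutthivong, C. So-In, and S. Supittayapornpong, "Designing optimal compact oblivious routing for datacenter networks in polynomial time," in *IEEE INFOCOM*, 2023.

[2] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," in *ACM STOC*, 1981.

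[3] M. Kodialam, T. V. Lakshman, and S. Sengupta, "Traffic-oblivious routing in the hose model," *IEEE/ACM Trans. Networking*, vol. 19, no. 3, pp. 774–787, 2011.

[4] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," in *ACM STOC*, 2008.

[5] Y. Azar, E. Cohen, A. Fiat, H. Kaplan, and H. Räcke, "Optimal oblivious routing in polynomial time," in *ACM STOC*, 2003.

[6] M. Hajiaghayi, R. Kleinberg, H. Räcke, and T. Leighton, "Oblivious routing on node-capacitated and directed graphs," *ACM Trans. Algorithms*, vol. 3, no. 4, 2007.

[7] A. Ene, G. Miller, J. Pachocki, and A. Sidford, "Routing under balance," in *ACM STOC*, 2016.

[8] Y. Al-Najjar, W. Ben-Ameur, and J. Leguay, "Approximability of robust network design: The directed case," in *STACS*, 2022.

[9] N. Goyal, N. Olver, and F. B. Shepherd, "Dynamic vs oblivious routing in network design," *Algorithmica*, 2011; arXiv:1309.4140.

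[10] M. Englert, A. Gupta, R. Krauthgamer, H. Räcke, I. Talgam-Cohen, and K. Talwar, "Vertex sparsifiers: New results from old techniques," *SIAM J. Computing*, 2014; arXiv:1006.4586.

[11] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Annals of Mathematics*, vol. 194, 2021.

[12] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, vol. 32, pp. 331–332, 1946.

[13] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," in *Combinatorics (Keszthely, 1976)*, vol. II, 1978, pp. 939–945.
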